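# Blind Attacks on Perception-Based Control Systems: A Sharp Small-Noise Criterion for Undetected Failure of Nondegenerate Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attacks on a smooth nonlinear plant that is controlled from a camera and from physical sensors, some of which may be trusted. The noise is Gaussian with small amplitude $\sigma$. The controller is arbitrary, provided that it keeps the attack-free state and input sub-Gaussian at scale $\sigma$. An attack must drive the state to norm $\alpha$ and remain $\epsilon$-stealthy against every detector up to and including that moment, which may be random. Under two nondegeneracy conditions on the plant, we identify the critical radius $\alpha^*$. It is the reach of the open-loop orbits that emanate from the operating point while the trusted outputs stay at zero. If $\alpha<\alpha^*$, then for every $\epsilon>0$ an attack succeeds in $O(\log(1/\sigma))$ steps with probability tending to one. This attack is blind: it uses neither a state estimate nor the control law. If $\alpha>\alpha^*$, a threshold detector exposes every attack by the time of failure, with high probability, for $e^{\Omega(1/\sigma^2)}$ steps. When no sensor is trusted, blind attacks are as fast as omniscient ones to first order. We also give a stealthiness bound that holds for every noise level and every controller.

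## I. Introduction

A controller that steers from camera images can be misled by shifting the scene it sees. If the shift evolves as the uncontrolled plant would, the images keep showing a system near its operating point while the real system moves away. The danger is that the plant becomes unsafe before an anomaly detector (AD) reacts.

Khazraei, Pfister and Pajic [1] analyzed such attacks on nonlinear plants. Their main result, [1, Theorem 2], gives an attack that drives the state to norm $\alpha$ and gives any AD an advantage of at most $\epsilon$ over guessing, for *some* $\epsilon$. Besides open-loop instability, it requires:

- access to every sensor;
- a sufficiently accurate running estimate of the state;
- a small-gain inequality between the curvature of the plant and controller and the closed-loop decay rate.

Their bound on $\epsilon$ becomes small only as the estimation error vanishes. Without an estimate, their conditions become harder to meet as $\alpha$ grows [1, Theorem 4].

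This paper shows that, at small noise, none of the three requirements is needed for an undetected failure, and that $\epsilon$ can be arbitrarily small. A shift that ignores the state does leave a statistical trace. However, the shift grows geometrically, so almost all of the trace lies in a final window whose length does not depend on the noise level. A random launch time hides this window among ordinary fluctuations. For nondegenerate plants, what remains is a condition on the noiseless open-loop plant, which we prove to be sharp.

### A. Related Work

For linear plants, stealthy destabilization is governed by unstable modes that the uncompromised sensors cannot see [4], [5]. Output-zeroing trajectories also underlie zero-dynamics attacks [6]. The silent orbits used below are nonlinear counterparts of these objects.

The strongest results we know for general nonlinear plants are those of Khazraei and Pajic [2], [3]. They assume an incrementally exponentially stable closed loop, an incrementally unstable plant, and access to all sensors. An attacker who knows the state and input exactly then achieves arbitrarily small $\epsilon$ [3, Theorem 2]. With an imperfect estimate, their attacker uses the control law, and $\epsilon$ depends on the accuracy of the estimate. A GPS-only attack that needs no state knowledge is given in [7], but it relies on the structure of quadcopter dynamics. The exact-state theorem of [3] gives stealthiness for all time, and our results do not subsume it.

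Shifting the scene along an open-loop orbit is Attack Strategy II of [1], and the fake state used in our proofs is also from [1]. Hiding a signal by randomizing its time slot is an idea of Bash, Goeckel and Towsley [8], who studied a memoryless Gaussian channel. Here the slots overlap, and the data pass through an unknown nonlinear feedback loop that reacts to the attack.

### B. Paper Contribution and Organization

There are three contributions.

1. Theorem 1 bounds the stealthiness and impact of a randomly launched shift, at every noise level and for every controller.
2. Theorem 2, the main result, determines the critical radius at small noise, for any set of trusted sensors, under Assumptions 1–3. Below this radius a blind attack achieves every $\epsilon>0$. Above it, the success probability of any $\epsilon$-stealthy attack is at most $\epsilon+o(1)$ over an exponentially long horizon.
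3. Corollary 1 determines the optimal attack time to first order in two cases, including the case without trusted sensors.

Our stealthiness guarantees extend up to the failure time. They extend to all time when the orbit returns exponentially to the operating point (Corollary 2).

Section II collects the probabilistic tools, and Section III describes the model. Section IV presents the results, Section V gives case studies, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

*Notation.* $\|\cdot\|$ is the Euclidean norm, and $B_r$ is the closed ball of radius $r$ about zero. $TV$ and $KL$ denote total variation distance and Kullback–Leibler divergence. The letter $c$ denotes a positive constant that may change between occurrences but does not depend on $\sigma$, $\epsilon$ or time.

### Properties of Divergences and Likelihood Ratios

**Lemma 1** (standard facts).

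(i) [9, Sec. 2.4] $TV(Q,P)\le\sqrt{KL(Q\|P)/2}$ and $TV(Q,P)\le\sqrt{1-e^{-KL(Q\|P)}}$.

(ii) [10, Ch. 3] Let $\Xi$ have law $Q$ on a standard Borel space. On an extension of the probability space there is $\tilde\Xi$ with law $P$ such that $\mathbb P(\Xi\ne\tilde\Xi)=TV(Q,P)$.

(iii) [11, Theorem 2] For real martingale differences $D_i$ and $1\le p\le2$, we have $\mathbb E|\sum_iD_i|^p\le2\sum_i\mathbb E|D_i|^p$.

The next lemma replaces the small-gain analysis of [1]. Its hypothesis involves only the reference measure, which will be the attack-free law. The proof lowers the moment exponent step by step, a device familiar from hypercontractivity [12].

**Lemma 2.** *Let $(\mathcal G_k)$ be a finite filtration. Let $g_k$ be a $\mathcal G_k$-measurable standard Gaussian vector independent of $\mathcal G_{k-1}$. Let $\mu_k$ be $\mathcal G_{k-1}$-measurable with*
$$\|\mu_k\|^2\le a_k'+\beta_k'U_k,$$
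*where $a_k',\beta_k'\ge0$ are constants, $U_k\ge0$, and $\mathbb Ee^{U_k}\le2$. Let $a\ge\sum a_k'$, $\beta\ge\sum\beta_k'$ and $\theta=e^{-2\beta}$. Then $\Lambda=\exp\sum_k(\langle\mu_k,g_k\rangle-\frac12\|\mu_k\|^2)$ satisfies*
$$\mathbb E\Lambda^{1+\theta}\le2^{1-\theta}e^a,\qquad \mathbb E[\Lambda\log\Lambda]\le(1+a)e^{2\beta}-1.$$

*Proof.* By increasing the last $\beta_k'$, assume $\beta=\sum\beta_k'$. Let $\Lambda_k$ be the product of the first $k$ factors of $\Lambda$, which is a martingale with mean one. Set
$$\theta_0=1,\qquad\theta_k=\theta_{k-1}e^{-2\beta_k'},\qquad p_k=1+\theta_k,\qquad M_k=\mathbb E\Lambda_k^{p_k}\ge1.$$
Integrating over $g_k$ and using $p_k\le2$ gives
$$M_k=\mathbb E\big[\Lambda_{k-1}^{p_k}e^{p_k\theta_k\|\mu_k\|^2/2}\big]\le e^{a_k'}\,\mathbb E\big[\Lambda_{k-1}^{p_k}e^{\theta_k\beta_k'U_k}\big].$$
Let $q_k=1-p_k/p_{k-1}=(\theta_{k-1}-\theta_k)/p_{k-1}$. Since $e^{2\beta_k'}-1\ge2\beta_k'$, we have $\theta_k\beta_k'\le q_k\le\theta_{k-1}-\theta_k$. Hölder's inequality yields
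$$M_k\le e^{a_k'}M_{k-1}^{1-q_k}\big(\mathbb Ee^{U_k}\big)^{q_k}\le e^{a_k'}\,2^{\theta_{k-1}-\theta_k}M_{k-1}.$$
Multiplying over $k$ proves the first bound. Jensen's inequality under the measure with density $\Lambda$ gives
$$\theta\,\mathbb E[\Lambda\log\Lambda]\le\log\mathbb E\Lambda^{1+\theta}\le a+1-\theta,$$
which is the second. ∎

## III. Modeling Perception-Based Control Systems under Attack

### A. Plant and Perception Model

The state $x_t\in\mathbb R^n$, the image $z_t$ and the physical measurements $y_t$ satisfy
$$x_{t+1}=f(x_t,u_t)+\sigma w_t,\qquad z_t=G(x_t),\qquad y_t=h(x_t)+\sigma v_t.\tag{1}$$
The maps $f$ and $h$ have locally Lipschitz derivatives, with $f(0,0)=0$ and $h(0)=0$. The image map $G$ is Borel measurable. The vectors $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are all independent. Their covariances are positive definite, and we scale $\sigma$ so that $\Sigma_w,\Sigma_v\succeq I$.

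We split $y=(y^{\rm ex},y^{\rm tr})$ and $h=(h^{\rm ex},h^{\rm tr})$ into *exposed* and *trusted* sensors. Either group may be empty. The model of [1] is the case in which $f(x,u)=f_0(x)+Bu$, $h$ is linear, and no sensor is trusted.

### B. Control Unit

*1) Controller.* Let $Y_0$ be everything the control unit knows at time zero, including past data and a secret random seed. It takes values in a standard Borel space, and $(x_0,Y_0)$ is independent of $(w_t,v_{t+1})_{t\ge0}$. For $t\ge1$, let $Y_t$ be the image and measurements that the unit receives. The input is
$$u_t=\pi_t(Y_0,\dots,Y_t)$$
for arbitrary Borel maps $\pi_t$. This covers end-to-end, modular, dynamic, discontinuous and watermarked controllers.

Write $X_t=(x_t,u_t)$ for the attack-free state and input. The asymptotic results use one assumption on attack-free performance.

**Assumption 1.** There is $\kappa>0$ such that, for all small $\sigma$ and all $0\le t\le e^{1/(\kappa\sigma^2)}$,
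$$\mathbb E\exp\big(\min\{\|X_t\|,1\}^2/(\kappa\sigma^2)\big)\le2.$$

For such $t$, Markov's inequality gives
$$\mathbb P(\|X_t\|>r)\le2e^{-r^2/(\kappa\sigma^2)},\qquad0<r\le1.\tag{2}$$
Thus, with high probability, the attack-free system stays safe for an exponentially long time.

The next lemma shows that the locally exponentially stable loops of [1] satisfy Assumption 1 when started within $O(\sigma)$ of the origin.

**Lemma 3.** *Suppose that the attack-free loop has the form $\chi_{t+1}=F(\chi_t,\sigma g_t)$, $X_t=\Psi(\chi_t,\sigma g_t)$, where the $g_t$ have a fixed Gaussian law. Let $F$ and $\Psi$ be independent of $\sigma$, zero at the origin, and Lipschitz near it. If the origin is locally exponentially stable for $F(\cdot,0)$ and $\mathbb Ee^{\|\chi_0\|^2/(c\sigma^2)}\le2$, then Assumption 1 holds.*

*Proof.* Choose $k$ so that the $k$-th iterate of $F(\cdot,0)$ at least halves the norm near zero. While the state and noise are small, the Lipschitz property gives
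$$\|\chi_{t+k}\|\le\tfrac12\|\chi_t\|+c\sigma\sum_{j=t}^{t+k-1}\|g_j\|.$$
The intermediate states obey the corresponding bounds with $c$ in place of $\frac12$.

Let $E_t$ be the event that $\|\chi_0\|\le r$ and $\sigma\|g_j\|\le r$ for all $j\le t$. For a small fixed $r>0$, induction shows that on $E_t$ the state stays small and $\|X_t\|\le\sigma S_t$, where
$$S_t=c\Big(\|\chi_0\|/\sigma+\sum_{j=0}^t2^{-(t-j)/k}\|g_j\|\Big).$$
The weights have a bounded sum. By convexity, $\mathbb Ee^{S_t^2/\kappa}\le3/2$ for large $\kappa$, uniformly in $t$ and $\sigma$.

Also $\mathbb P(E_t^c)\le c(t+2)e^{-1/(c_1\sigma^2)}$ for some $c_1>0$. The integrand in Assumption 1 is at most $e^{1/(\kappa\sigma^2)}$. For $\kappa>2c_1$, the contribution of $E_t^c$ therefore tends to zero uniformly over $t\le e^{1/(\kappa\sigma^2)}$. ∎

*2) Anomaly detector.* An AD is any rule that decides at each time $t$, from $Y_0,\dots,Y_t$, whether to raise an alarm. It sees the raw images and the seed, so it can reproduce the inputs and the output of any perception module.

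### C. Attack Modeling

An *attack* replaces $z_t$ and $y_t^{\rm ex}$, for $t\ge1$, by arbitrary random variables. It cannot alter $y_t^{\rm tr}$. We mark the signals of the attacked system with a superscript $a$. Our impossibility results allow the attacker to know the state, the seed and even the future noise.

An attack is *blind* if it draws a sequence of shifts $(r_t)$, with $r_0=0$, independently of $(x_0,Y_0)$ and the noise, and delivers
$$G(x_t^a-r_t)\qquad\text{and}\qquad y_t^{{\rm ex},a}-h^{\rm ex}(r_t).\tag{3}$$
As in [1], we assume that the attacker can shift the scene in this way without knowing $x_t^a$.

**Definition 1.** Let $\tau\in\{0,1,\dots,\infty\}$ be a random time. An attack is *$\epsilon$-stealthy up to $\tau$* if, on an extension of the probability space, there is a sequence $(\tilde Y_t)_{t\ge0}$ with the law of the attack-free data such that
$$\mathbb P\big(Y_t^a=\tilde Y_t\text{ for all }t\le\tau\big)\ge1-\epsilon.$$

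If $\tau\le T$, then every AD satisfies
$$\mathbb P_{\rm attack}(\text{alarm by time }\tau)\le\mathbb P_{\rm no\ attack}(\text{alarm by time }T)+\epsilon.$$

*Attack goal.* The attacker wants the plant to become unsafe while the data still look normal.

**Definition 2.** The system is *$(\epsilon,\alpha)$-attackable by time $T$ with probability $p$* if some attack is $\epsilon$-stealthy up to a time $\tau\le T$ with $\mathbb P(\|x_\tau^a\|\ge\alpha)\ge p$.

**Remark 1.** For constant $\tau$, Definition 1 says that the laws of the data up to $\tau$ are within $\epsilon$ in total variation. The definition in [1] corresponds to $\tau=\infty$. The proofs of [1, Theorems 2 and 4], however, bound the divergence only up to the planned failure time, which is the case of a finite constant $\tau$. We also allow this time to be random. Stealthiness up to a random $\tau\le T$ is weaker than stealthiness up to $T$, because it does not exclude an alarm after the failure. We state results for constant, random and infinite $\tau$ separately.

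## IV. Conditions for $(\epsilon,\alpha)$-Attackable Systems

### A. Attack Strategy: A Fixed Shift Launched at a Random Time

Fix a path $s_0=0,s_1,\dots,s_L$ in $\mathbb R^n$ and integers $1\le K\le L$ and $N\ge1$. The attacker privately draws $I$ uniformly from $\{0,\dots,N-1\}$. It applies (3) with $r_{IK+k}=s_k$ for $0\le k\le L$, and with zero shift at all other times. Put
$$\tau=IK+L,\qquad T=(N-1)K+L.$$

Fix $b>0$. Let $\ell$ be a Lipschitz constant of $f'$ and $h'$ on the balls of radius $b+\max_k\|s_k\|$.

The controller enters our bounds through two attack-free quantities. The first is
$$\delta=\mathbb P\Big(\max_{0\le t\le T}\|X_t\|\le b\Big).$$
The second is any $\nu>0$ such that $\mathbb E\exp(\min\{\|X_t\|,b\}^2/\nu^2)\le2$ for $0\le t\le T$. The value $\nu=b/\sqrt{\log2}$ always qualifies.

For $0\le k\le L$, define
$$a_k=\frac2{\sigma^2}\sum_{j=1}^k\Big(\|s_j-f(s_{j-1},0)\|^2+\|h^{\rm tr}(s_j)\|^2\Big),\qquad\beta_k=\frac{4\ell^2\nu^2}{\sigma^2}\sum_{j=1}^k\|s_j\|^2.$$
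Finally, set $H_k=(1+a_k)e^{2\beta_k}-1$ and $\theta=e^{-2\beta_L}$.

**Theorem 1.** *For every controller and every $\sigma>0$, this blind attack has the following properties.*

*(a) It is $\epsilon$-stealthy up to $\tau$, with*
$$\epsilon=1-\delta+\sqrt{H_{L-K}/2}+4e^{a_L}N^{-\theta/2}.\tag{4}$$
*If $N=1$, so that $\tau=L$ is constant, one may instead take $\epsilon=1-\delta+\sqrt{1-e^{-H_L}}$.*

*(b) With probability at least $1-2e^{a_L}(1-\delta)^{\theta/2}$, we have $\|x^a_{IK+k}-s_k\|\le b$ for all $0\le k\le L$.*

*(c) If $s_L=0$, the bounds in (a) hold for all time.*

The proof is in Appendix A. Take $N=1$ and let $s_1,s_2,\dots$ follow an unbounded orbit of $f(\cdot,0)$. Theorem 1 then gives a conclusion of the same form as [1, Theorem 2], with different constants, and with no state estimate or small-gain condition.

### B. The Critical Radius

The quantity $a_L$ carries the factor $\sigma^{-2}$. This suggests using paths that obey the open-loop dynamics and do not excite the trusted sensors.

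**Definition 3.** A *silent orbit* is a sequence $(\xi_t)$, indexed by an interval of integers, such that
$$\xi_{t+1}=f(\xi_t,0)\qquad\text{and}\qquad h^{\rm tr}(\xi_t)=0$$
throughout. An *escape orbit* is a silent orbit $(\xi_t)_{t\le0}$ with $\xi_t\to0$ as $t\to-\infty$. The *critical radius* is
$$\alpha^*=\sup\{\|\xi_0\|:\xi\text{ is an escape orbit}\}\in[0,\infty].$$

Let $A=\partial_xf(0,0)$ and $C=(h^{\rm tr})'(0)$, with $C=0$ if no sensor is trusted. The *hidden eigenvalues* are the eigenvalues of $A$ on the unobservable subspace $\bigcap_{k\ge0}\ker CA^k$. Among those of modulus greater than one, let $\lambda_-$ and $\lambda_+$ be the smallest and largest moduli.

We call the plant *nondegenerate* if it satisfies the next two assumptions.

**Assumption 2.** No hidden eigenvalue has modulus one.

**Assumption 3.** The only silent orbit $(\xi_t)_{t\in\mathbb Z}$ contained in $B_\alpha$ is the zero orbit.

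Assumption 3 is an isolation condition in the spirit of Conley [13].

**Lemma 4.**

*(i) Let Assumption 2 hold. Then Assumption 3 holds for all small $\alpha$. If $\xi$ is a nonzero escape orbit, then some hidden eigenvalue has modulus greater than one, and $\sup_{t\le0}\gamma^{-t}\|\xi_t\|<\infty$ for each $\gamma\in(1,\lambda_-)$.*

*(ii) Suppose that no sensor is trusted and $A$ has spectral radius $\lambda_+>1$. Then for each $\gamma\in(1,\lambda_+)$ there is an escape orbit with $\xi_0\ne0$ and $\sup_{t\le0}\gamma^{-t}\|\xi_t\|<\infty$.*

The proof uses classical invariant-manifold arguments and is given in Appendix B. We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and fix $\alpha>0$.*

*(a) Suppose that Assumption 2 holds and $\alpha<\alpha^*$. Fix $\gamma\in(1,\lambda_-)$. There is $c$ such that, for every $\epsilon\in(0,1)$ and all $\sigma\le\sigma_0(\epsilon)$, a blind attack makes the system $(\epsilon,\alpha)$-attackable by time*
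$$\frac{\log(1/\sigma)}{\log\gamma}+c\,\epsilon^{-c}$$
*with probability $1-e^{-1/(c\sigma^2)}$. For some $\epsilon=\epsilon_0<1$ independent of $\sigma$, this is achieved with deterministic shifts and a constant $\tau$.*

*(b) Suppose that Assumption 3 holds and $\alpha>\alpha^*$. There is $c$ such that, for all small $\sigma$, every attack that is $\epsilon$-stealthy up to a time $\tau\le e^{1/(c\sigma^2)}$ satisfies*
$$\mathbb P(\|x^a_\tau\|\ge\alpha)\le\epsilon+e^{-1/(c\sigma^2)}.$$

*(c) Let $\gamma>1$ exceed the moduli of all hidden eigenvalues. Every attack that is $\epsilon$-stealthy up to a time $\tau\le\log(1/\sigma)/\log\gamma$ satisfies $\mathbb P(\|x^a_\tau\|\ge\alpha)\le\epsilon+o(1)$ as $\sigma\to0$, uniformly over attacks.*

The proof is in Appendix C. The radius $\alpha^*$ does not depend on the controller, the image map, the noise covariances or the attacker's runtime information. The attacker in (a) needs the open-loop model, and uses $\sigma$ and $\kappa$ only to choose $L$, $K$ and $N$. The detector behind (b) and (c) merely thresholds the inputs and the trusted measurements.

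**Remark 2.** Theorem 2 does not decide the case $\alpha=\alpha^*$, and it is not a complete classification when Assumption 2 or 3 fails. In particular, the marginally stable vehicle model of [1] is covered by Theorem 1 but not by Theorem 2(a).

### C. Optimal Attack Time and Stealthiness for All Time

Fix $\epsilon\in(0,1/2)$. Let $T^*(\sigma)$ be the least time by which the system is $(\epsilon,\alpha)$-attackable with probability $1-\epsilon$.

**Corollary 1.** *Let Assumption 1 hold, together with one of the following conditions.*

*(i) No sensor is trusted, $A$ has spectral radius $\lambda_+>1$, and Assumption 3 holds.*

*(ii) Assumption 2 holds, $\alpha<\alpha^*$, and $\lambda_-=\lambda_+$.*

*Then, whether or not the attacks are required to be blind,*
$$T^*(\sigma)=(1+o(1))\,\frac{\log(1/\sigma)}{\log\lambda_+}\qquad(\sigma\to0).$$

*Proof.* The lower bound follows from Theorem 2(c) by letting $\gamma\downarrow\lambda_+$. In case (ii), the upper bound follows from Theorem 2(a) by letting $\gamma\uparrow\lambda_+$.

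In case (i), fix $\gamma\in(1,\lambda_+)$ and continue the orbit from Lemma 4(ii) forward. By Assumption 3 it leaves $B_\alpha$. After reindexing, it is an escape orbit with $\|\xi_0\|>\alpha$ and $\|\xi_t\|\le c\gamma^t$. The proof of Theorem 2(a) needs only such an orbit, so we may again let $\gamma\uparrow\lambda_+$. ∎

For a nondegenerate plant without trusted sensors, the outcome at small noise is therefore decided by the spectral radius of $A$. If it exceeds one, Corollary 1 applies. If it is below one, Lemma 4(i) gives $\alpha^*=0$, and Theorem 2(b) applies.

**Corollary 2.** *Let Assumption 1 hold. Suppose that a silent orbit $(\xi_t)_{t\in\mathbb Z}$ satisfies $\|\xi_0\|>\alpha$ and $\|\xi_t\|\le c_0\gamma^{-|t|}$, with $\gamma>1$. Then, for every $\epsilon\in(0,1)$ and all small $\sigma$, some blind attack is $\epsilon$-stealthy for all time and drives the state to norm $\alpha$ within $c\epsilon^{-c}\log(1/\sigma)$ steps, with probability at least $1-e^{-1/(c\sigma^2)}$.*

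*Proof.* Let $k$ be the least integer with $c_0\gamma^{-k}\le\sigma$. Apply Theorem 1 to the path $0,\xi_{-k},\dots,\xi_k,0$, with
$$K=L,\qquad b=\min\{1,\|\xi_0\|-\alpha\},\qquad\nu^2=\kappa\sigma^2.$$
Then $H_{L-K}=0$, $a_L\le4$, and $\beta_L$ is bounded uniformly in $\sigma$. Some $N\le c\epsilon^{-c}$ therefore makes the last term of (4) at most $\epsilon/2$. By (2), $1-\delta\le e^{-1/(c\sigma^2)}$ for small $\sigma$. Parts (b) and (c) of Theorem 1 complete the proof. ∎

For example, Corollary 2 applies to $f(x,u)=4x(1-x)+u$ with no trusted sensor and $\alpha<1$. The orbit has $\xi_0=1$, $\xi_t=0$ for $t>0$, and $\xi_{t-1}=(1-\sqrt{1-\xi_t})/2\le\xi_t/2$ for $t\le0$.

## V. Case Studies

All examples are treated analytically. In the first two, the controller is any controller that satisfies Assumption 1.

### A. Inverted Pendulum

The Euler discretization of the pendulum in [1] is
$$x_1^+=x_1+\Delta x_2,\qquad x_2^+=(1-\Delta k_2)x_2+\Delta k_1\sin x_1+\Delta k_3u,$$
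with $\Delta=0.01$, $k_1\approx32.7$, $k_2\approx5.56$ and $k_3>0$. The eigenvalues of $A$ are approximately $1.036$ and $0.909$. The first has an eigenvector with positive entries.

*No trusted sensor.* The construction in Appendix B gives an escape orbit that enters the open positive quadrant near zero. While $0<x_1<\pi$, the velocity stays positive and the angle increases. If the angle never reaches $\pi$, it converges and the velocity tends to zero. The limit is then a zero of the sine, so it equals $\pi$.

Hence $\alpha^*\ge\pi$. For every $\alpha<\pi$ and $\epsilon\in(0,1/2)$, Corollary 1(ii) gives a blind attack that is optimal in time to first order.

*Trusted velocity sensor.* If $h^{\rm tr}(x)=x_2$, silent orbits have zero velocity and constant angle. Thus $\alpha^*=0$, and Assumption 3 holds for $\alpha<\pi$. By Theorem 2(b), this single sensor protects against camera attacks for an exponentially long time.

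### B. The Linearization Does Not Decide

Let the camera show $x_1$, and let $h^{\rm tr}(x)=x_2$. Consider
$$f_1(x,u)=\big(2x_1+u,\ \tfrac12x_2+x_1x_2\big),\qquad f_2(x,u)=\big(2x_1+u,\ \tfrac12x_2+x_1^2\big).$$
The two plants have the same linearization, with hidden eigenvalue $2$.

For $f_1$, the orbits on the $x_1$-axis are silent, so $\alpha^*=\infty$. A blind attack on the camera alone achieves any fixed $\alpha$ and $\epsilon$ at small noise. This is so although the fluctuations of the trusted sensor depend on the true value of $x_1$.

For $f_2$, every silent orbit with an infinite past is zero. Hence $\alpha^*=0$, and Theorem 2(b) applies for every $\alpha>0$.

### C. A Constant Failure Time Does Not Suffice

Let $f(x,u)=2x+x^2+u$ and $G(x)=x$, with no physical sensors, $x_0=0$ and $\Sigma_w=1$. Let the controller return $-2z-z^2$ on receiving $z$. The attack-free images are then independent $\mathcal N(0,\sigma^2)$ variables for $t\ge1$. Here $\alpha^*=\infty$, so Theorem 2(a) gives success probability $1-o(1)$ for every $\epsilon$.

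In contrast, every blind attack that is $\epsilon$-stealthy up to a constant time $T\ge2$ satisfies
$$\mathbb P(|x_T^a|\ge1)\le21\epsilon+o(1).\tag{5}$$
To see this, note that the delivered image $e_t=x_t^a-r_t$ obeys
$$e_{t+1}=2r_te_t+2r_t+r_t^2-r_{t+1}+\sigma w_t.$$
Given the shifts and $(w_t)_{t\le T-3}$, the variable $e_T$ is Gaussian with variance $\sigma^2(1+4r_{T-1}^2)$. Put $q=\mathbb P(|r_{T-1}|>1/4)$. For standard Gaussian $Z$,
$$\mathbb P(|Z|\le1)-\mathbb P(|Z|\le2/\sqrt5)>0.05.$$
A nonzero mean only lowers the probability of a centered interval. So the attack lowers the probability of $\{|e_T|\le\sigma\}$ by at least $0.05q$, and $q\le20\epsilon$.

If $|r_{T-1}|\le1/4$, then $|x_T^a|\le\frac12|e_{T-1}|+\frac9{16}+\sigma|w_{T-1}|$. Failure then requires $|e_{T-1}|\ge\frac12$ or $\sigma|w_{T-1}|\ge\frac3{16}$, an event of probability at most $\epsilon+o(1)$. This proves (5).

Thus the trade-off between stealthiness and impact that [1] describes for attacks without a state estimate does occur when the failure time is fixed. Randomizing that time removes it.

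## VI. Conclusion

For nondegenerate plants at small noise, and under the performance condition of Assumption 1, undetected failure is governed by the reach of the silent escape orbits. Within that reach, a precomputed shift with a random launch time is arbitrarily stealthy until the failure. Beyond it, a threshold test protects against every sensor attack for an exponentially long time. We have not classified plants with marginal hidden modes or with further silent invariant sets in the safe region. We also have no general criterion for blind attacks that remain stealthy after the failure.

## Appendix

### A. Proof of Theorem 1

*Step 1: the reference measure.* Consider the space of sequences $(e_0,Y_0,e_1,y_1,e_2,y_2,\dots)$. On it define $Y_t=(G(e_t),y_t)$ for $t\ge1$, and $u_t=\pi_t(Y_0,\dots,Y_t)$ and $X_t=(e_t,u_t)$ for $t\ge0$. Let $\mathcal F_t$ be generated by the coordinates up to time $t$.

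Let $P$ be the attack-free law, with $e_t=x_t$. Under $P$, the vectors
$$\sigma^{-1}\Sigma_w^{-1/2}\big(e_{t+1}-f(e_t,u_t)\big)\qquad\text{and}\qquad\sigma^{-1}\Sigma_v^{-1/2}\big(y_t-h(e_t)\big)$$
are standard Gaussian. They are independent of the coordinates preceding $e_{t+1}$ and $y_t$, respectively. All expectations below are under $P$.

*Step 2: the fake state.* Condition on $I=i$, and put $\tau_i=iK+L$. Up to time $\tau_i$, let $e_t=x_t^a-r_t$, and let $y_t$ be the delivered measurements. The delivered image is $G(e_t)$, and
$$e_{t+1}=f(e_t,u_t)+m_t^x+\sigma w_t,\qquad y_t=h(e_t)+m_t^y+\sigma v_t,$$
where
$$m_t^x=\big[f(e_t+r_t,u_t)-f(e_t,u_t)-f(r_t,0)\big]+f(r_t,0)-r_{t+1},$$
$$m_t^y=\big[h(e_t+r_t)-h(e_t)-h(r_t)\big]+\big(0,h^{\rm tr}(r_t)\big).$$
The first bracket equals
$$\int_0^1\big[f'((r_t,0)+\rho X_t)-f'(\rho X_t)\big]X_t\,d\rho.$$
Its norm is at most $\ell\|r_t\|\|X_t\|$ when $\|X_t\|\le b$. Similarly, the second bracket has norm at most $\ell\|r_t\|\|e_t\|$ when $\|e_t\|\le b$.

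For the analysis only, extend the sequence beyond $\tau_i$ by the attack-free equations with fresh noise. Let $Q_i$ be the resulting law, and let $Q=N^{-1}\sum_iQ_i$. By Lemma 1(ii), the attack is $TV(Q,P)$-stealthy up to $\tau$.

If $s_L=0$, the attacked system itself follows the attack-free equations after $\tau$. No extension is then needed, and the coupling covers all time. Thus (c) follows from the bounds on $TV(Q,P)$ below.

*Step 3: truncation.* The density $dQ_i/dP$ is a finite product of Gaussian density ratios. It has the form of $\Lambda$ in Lemma 2, with two factors per time step and drifts $\sigma^{-1}\Sigma_w^{-1/2}m_t^x$ and $\sigma^{-1}\Sigma_v^{-1/2}m_t^y$.

Multiply these drifts by $\mathbf 1\{\|X_t\|\le b\}$ and $\mathbf 1\{\|e_t\|\le b\}$, respectively. Each drift still depends only on preceding coordinates. Let $\Lambda_t^i$ be the resulting product up to time $t$, and let $\Lambda^i=\Lambda^i_{\tau_i}$. The process $\Lambda_t^i$ is an $\mathcal F_t$-martingale with mean one. Moreover,
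$$\Lambda^i=\frac{dQ_i}{dP}\quad\text{on}\quad E=\Big\{\max_{t\le T}\|X_t\|\le b\Big\},\qquad P(E)=\delta.$$

Put $U_t=\min\{\|X_t\|,b\}^2/\nu^2$. The squared norms of the truncated drifts are at most
$$\frac2{\sigma^2}\Big(\|r_{t+1}-f(r_t,0)\|^2+\ell^2\nu^2\|r_t\|^2U_t\Big)\quad\text{and}\quad\frac2{\sigma^2}\Big(\|h^{\rm tr}(r_t)\|^2+\ell^2\nu^2\|r_t\|^2U_t\Big).$$
Set $p=1+\theta$ and $M=2e^{a_L}$. Lemma 2 gives
$$\mathbb E(\Lambda^i)^p\le M,\qquad\mathbb E\big[\Lambda^i_{iK+k}\log\Lambda^i_{iK+k}\big]\le H_k\quad(0\le k\le L).\tag{6}$$

Let $Q'$ have density $N^{-1}\sum_i\Lambda^i$. The measures $Q$ and $Q'$ agree on $E$. For every event $S$,
$$P(S)-Q(S)\le P(E^c)+P(S\cap E)-Q'(S\cap E).$$
Hence
$$TV(Q,P)\le1-\delta+TV(Q',P).\tag{7}$$
The bound for $N=1$ follows from (6), (7) and Lemma 1(i).

*Step 4: averaging over launch times.* Put $t_i=iK+L-K$, so that $t_{i+1}=\tau_i$. Write
$$\Lambda^i-1=(\Lambda^i_{t_i}-1)+D_i,\qquad D_i=\Lambda^i_{t_{i+1}}-\Lambda^i_{t_i}.$$
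By (6) and Lemma 1(i), $\frac12\mathbb E|\Lambda^i_{t_i}-1|\le\sqrt{H_{L-K}/2}$.

The variable $D_i$ is $\mathcal F_{t_{i+1}}$-measurable, and $\mathbb E[D_i\mid\mathcal F_{t_i}]=0$. So the $D_i$ are martingale differences, although the $N$ possible attacks overlap in time. Conditional expectation contracts $L^p$, so $(\mathbb E|D_i|^p)^{1/p}\le2M^{1/p}$. Lemma 1(iii) now gives
$$\frac1{2N}\,\mathbb E\Big|\sum_iD_i\Big|\le(2M)^{1/p}N^{-\theta/p}\le4e^{a_L}N^{-\theta/2}.$$
Since $TV(Q',P)=\frac12\mathbb E|N^{-1}\sum_i(\Lambda^i-1)|$, these two estimates and (7) prove (4).

*Step 5: impact.* Both $\Lambda^i$ and $dQ_i/dP$ have mean one, and they agree on $E$. Hölder's inequality gives
$$Q_i(E^c)=\mathbb E[\Lambda^i\mathbf 1_{E^c}]\le M^{1/p}(1-\delta)^{\theta/p}\le2e^{a_L}(1-\delta)^{\theta/2}.$$
On $E$ we have $\|x^a_t-r_t\|=\|e_t\|\le b$ for all $t\le\tau$. This proves (b). ∎

### B. Proof of Lemma 4

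*(i)* By pole placement on the observable part, there is a matrix $J$ such that the eigenvalues of $\bar A=A-JC$ are the hidden eigenvalues and possibly zeros. Near the origin, a silent orbit satisfies
$$\xi_{t+1}=f(\xi_t,0)-Jh^{\rm tr}(\xi_t)=\bar A\xi_t+O(\|\xi_t\|^2).$$
By Assumption 2, we can split $x=x^++x^-$ along the unstable and stable subspaces of $\bar A$.

Fix $\gamma\in(1,\lambda_-)$, or any $\gamma>1$ if the unstable subspace is trivial. Choose an adapted norm $|x|=\max\{|x^+|,|x^-|\}$ in which $\bar A$ expands $x^+$ by a factor greater than $\gamma$ and strictly contracts $x^-$. Let $\mathcal C=\{x:|x^+|\ge|x^-|\}$. There are a bounded neighborhood $V$ of zero and $\rho\in(0,1)$ such that, for $\xi_t\in V$,
$$|\xi_{t+1}^-|\le\rho|\xi_t|,\qquad\text{and}\qquad|\xi_{t+1}^+|\ge\gamma|\xi_t|\ \text{ if }\xi_t\in\mathcal C.$$
In particular, $\xi_t\in V\cap\mathcal C$ implies $\xi_{t+1}\in\mathcal C$.

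Suppose that $\xi_t\in V$ for all $t\le t_0$. If some such $\xi_t$ lay outside $\mathcal C$, all earlier terms would too. We would then have $|\xi_{t-k}|\ge\rho^{-k}|\xi_t|\to\infty$, which is impossible. So all these terms lie in $\mathcal C$, and $|\xi_{t+1}|\ge\gamma|\xi_t|$ for $t<t_0$.

It follows that a two-sided silent orbit in $V$ is zero, and that escape orbits decay at the stated rate. All sufficiently early terms of a nonzero escape orbit are nonzero, because $f(0,0)=0$. They lie in $\mathcal C$, so the unstable subspace is nontrivial.

*(ii)* We use the Lyapunov–Perron construction. By increasing $\gamma$, assume that it exceeds all eigenvalue moduli other than $\lambda_+$. Let $\Pi_1$ be the spectral projection for the eigenvalues of modulus $\lambda_+$, and let $\Pi_2$ be the complementary projection. Let $A_1$ and $A_2$ be the restrictions of $A$ to their ranges. For some $\gamma_2<\gamma<\gamma_1$,
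$$\|A_1^{-k}\|\le c\gamma_1^{-k},\qquad\|A_2^k\|\le c\gamma_2^k\qquad(k\ge0).$$

Put $R(x)=f(x,0)-Ax$. For a small nonzero $\zeta$ in the range of $\Pi_1$, consider the equation
$$\xi_t=A_1^t\zeta-\sum_{j=t}^{-1}A_1^{t-1-j}\Pi_1R(\xi_j)+\sum_{j=-\infty}^{t-1}A_2^{t-1-j}\Pi_2R(\xi_j),\qquad t\le0.$$
In the norm $\sup_{t\le0}\gamma^{-t}\|\xi_t\|$, both sums are bounded linear operators applied to the sequence $(R(\xi_j))$. Also $R(0)=0$, and $R$ has Lipschitz constant $O(r)$ on $B_r$. For small $\zeta$, the right-hand side is therefore a contraction of a ball of radius $c\|\zeta\|$.

The fixed point satisfies $\xi_{t+1}=A\xi_t+R(\xi_t)$ and $\xi_0=\zeta+O(\|\zeta\|^2)\ne0$. It is the required escape orbit. ∎

### C. Proof of Theorem 2

*Part (a).* By Lemma 4(i), there is an escape orbit with $\|\xi_0\|>\alpha$ and $\|\xi_t\|\le c_0\gamma^t$. Set
$$b=\min\{1,\|\xi_0\|-\alpha\},\qquad\nu^2=\kappa\sigma^2,$$
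and take $\ell$ for the radius $b+c_0$. Let $L$ be the least integer with $c_0\gamma^{1-L}\le\epsilon\sigma/8$. Put $s_k=\xi_{k-L}$ for $1\le k\le L$.

Only the first step contributes to $a_k$, so $a_k\le\epsilon^2/32$. Moreover,
$$\beta_k\le\bar\beta\gamma^{-2(L-k)},\qquad\bar\beta=\frac{4\ell^2\kappa c_0^2}{1-\gamma^{-2}}.$$
Hence $\theta\ge\bar\theta=e^{-2\bar\beta}$, and $\bar\theta$ depends on neither $\sigma$ nor $\epsilon$.

Let $K$ be the least positive integer with $\bar\beta\gamma^{-2K}\le\epsilon^2/64$. For small $\sigma$ we have $K\le L$, and
$$H_{L-K}\le e^{\epsilon^2/16}-1\le\epsilon^2/8.$$
Let $N=\lceil(20/\epsilon)^{2/\bar\theta}\rceil$. Each of the last two terms in (4) is then at most $\epsilon/4$, and
$$T=L+(N-1)K\le\frac{\log(1/\sigma)}{\log\gamma}+c\epsilon^{-c}.$$

For small $\sigma$, this horizon lies within the range of Assumption 1, so our choice of $\nu$ is admissible. By (2),
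$$1-\delta\le2(T+1)e^{-b^2/\nu^2}\le e^{-b^2/(2\nu^2)}\le\epsilon/2.$$
Theorem 1(a) shows that the attack is $\epsilon$-stealthy up to $\tau$. Theorem 1(b) gives $\|x_\tau^a\|\ge\|\xi_0\|-b\ge\alpha$ with probability at least $1-3e^{-\bar\theta b^2/(4\kappa\sigma^2)}$.

For the deterministic statement, take the path constructed for $\epsilon=1/2$ and set $N=1$. Then $H_L\le\bar H=2e^{2\bar\beta}$. Any $\epsilon_0\in(\sqrt{1-e^{-\bar H}},1)$ works for small $\sigma$, with the same bound on the success probability.

*A detector for parts (b) and (c).* Let $0<\eta\le1$. Call $x_0,\dots,x_k$ an *$\eta$-sequence* if:

- $\|x_0\|\le\eta$;
- $x_{t+1}=f(x_t,u_t)+d_t$ with $\|u_t\|,\|d_t\|\le\eta$, for $t<k$;
- $\|h^{\rm tr}(x_t)\|\le2\eta$ for $1\le t\le k$.

Let $T\le e^{1/(\kappa\sigma^2)}$. We claim that every attack that is $\epsilon$-stealthy up to $\tau\le T$ satisfies
$$\mathbb P(x_0^a,\dots,x_\tau^a\text{ is not an }\eta\text{-sequence})\le\epsilon+c(T+1)e^{-\eta^2/(c\sigma^2)},\tag{8}$$
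with $c$ independent of $\eta$.

Consider the AD that raises an alarm when $\|u_t\|>\eta$, or when $t\ge1$ and $\|y^{\rm tr}_t\|>\eta$. By (2), the Lipschitz property of $h$ on $B_1$ and Gaussian tail bounds, its false-alarm probability up to $T$ is at most $c(T+1)e^{-\eta^2/(c\sigma^2)}$. By Definition 1, its probability of an alarm by time $\tau$ under attack is at most $\epsilon$ larger.

A bound of the same form holds for the probability that $\|x_0\|>\eta$, or that $\sigma\|w_t\|>\eta$ or $\sigma\|v_t\|>\eta$ for some $t\le T$. If none of these events occurs and there is no alarm by time $\tau$, then (1) shows that the attacked states form an $\eta$-sequence. This proves (8).

*Part (b).* By (8), it suffices to find a fixed $\eta>0$ for which no $\eta$-sequence reaches norm $\alpha$.

Suppose instead that such sequences exist for $\eta_j\to0$. Stop each at its first term of norm at least $\alpha$. Extend it by zeros into the past, and reindex it to end at time zero. All terms before the last lie in $B_\alpha$, and the last terms are bounded by continuity of $f$. A diagonal subsequence converges termwise to a silent orbit $(\xi_t)_{t\le0}$ with
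$$\|\xi_0\|\ge\alpha,\qquad\|\xi_t\|\le\alpha\quad(t<0).$$

Take any $t_j\to-\infty$. A subsequence of the translates $(\xi_{t_j+t})_t$ converges termwise to a two-sided silent orbit in $B_\alpha$. By Assumption 3, this limit is zero. Hence $\xi_t\to0$ as $t\to-\infty$, and $\xi$ is an escape orbit. This contradicts $\alpha>\alpha^*$.

*Part (c).* Choose $\gamma'\in(1,\gamma)$ larger than the moduli of all hidden eigenvalues. Take $J$ and $\bar A$ as in Appendix B; their construction does not use Assumption 2. Choose a norm $|\cdot|$ in which $\bar A$ has operator norm less than $\gamma'$. In a fixed neighborhood of zero,
$$|f(x,0)-Jh^{\rm tr}(x)|\le\gamma'|x|.$$
While an $\eta$-sequence remains in this neighborhood, it satisfies $|x_{t+1}|\le\gamma'|x_t|+c\eta$. Therefore $|x_t|\le c\eta(\gamma')^t$ up to and including its first exit.

Take $\eta=\sigma\log(1/\sigma)$ and $T=\lfloor\log(1/\sigma)/\log\gamma\rfloor$. For $t\le T$, the last bound is at most
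$$c\,\sigma^{1-\log\gamma'/\log\gamma}\log(1/\sigma),$$
which tends to zero. For small $\sigma$, no $\eta$-sequence therefore leaves the neighborhood or reaches norm $\alpha$ by time $T$. The error term in (8) also tends to zero, which proves (c). ∎
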